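\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bP}{\mathbf{Pr}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{propn}{Proposition}
\newtheorem{cor}[propn]{Corollary}

\begin{document}

\begin{center}
{\large A law of the iterated logarithm for the peak sidelobe level\\
of stationary binary sources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sequence of $n$ fair coin tosses has peak sidelobe level about
$\sqrt{2n\log n}$. We determine how far this can be lowered, at all large
lengths at once, by a stationary ergodic binary source of positive entropy.
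For every $\eps>0$ we construct such a source, of entropy more than $1-\eps$
bits, whose first $n$ terms almost surely have peak sidelobe level at most
$(1+\eps)\sqrt{2n\log\log n}$ for all large~$n$. Conversely, for every
stationary ergodic binary source of entropy $h$ bits, the ratio of the peak
sidelobe level to $\sqrt{2n\log\log n}$ almost surely has upper limit at
least~$h^2$. Thus $\sqrt{n\log\log n}$ is the optimal order for every
$0<h<1$, and the optimal constant tends to $\sqrt2$ as $h$ increases to~1.
\end{abstract}

A {\bf binary sequence} of {\bf length} $n$ is a list
$A=(a_0,\ldots,a_{n-1})$ of signs $\pm1$. Its aperiodic
{\bf autocorrelations} and its {\bf peak sidelobe level} (PSL) are
$$
c_k(A)=\sum_{j=0}^{n-k-1}a_ja_{j+k},
\qquad
\mu(A)=\max_{1\le k\le n-1}\abs{c_k(A)}.
$$
Sequences with small PSL are wanted for radar and synchronization.
Two questions have guided their study: how small is the PSL of a typical
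sequence, and how much can be gained by choosing the sequence with care?

Following work of Moon \& Moser \cite{MM} and of Alon, Litsyn \& Shpunt
\cite{ALS}, Schmidt \cite{Sch14} showed that $\mu(A)/\sqrt{2n\log n}\to1$ in
probability when $A$ is uniformly random. Mercer \cite{Mer} bounded the
probability that $\mu(A)>\sqrt{2n\psi}$ by $2n/(\psi e^{\psi})$, which gives
a second-order saving, and Kasugai \cite{Kas} found the limiting
distribution. On the second question, Schmidt \cite{Sch12} constructed
sequences with $\mu(A)\le\sqrt{2n\log(2n)}$ and conjectured that their PSL
is $O(\sqrt{n\log\log n})$. Kasugai \cite{Kas} used shift-register sequences
to obtain, separately for each $n$, a sequence with PSL $O(\sqrt n)$.

We study a problem that lies between these questions. A signal that carries
data cannot be one fixed sequence, but it need not be uniformly random either.
(See \cite{ZX} for a study of information rates under a PSL constraint.)
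If the signal runs continuously, we would like it to have small PSL wherever
we start listening and however long we listen. How small can that PSL be?

By a {\bf source}, we mean a stationary ergodic sequence $(a_j)_{j\in\Z}$ of
random signs. We write $A_n=(a_0,\ldots,a_{n-1})$. The {\bf entropy} of the
source is $h=\lim H(A_n)/n$, where $H$ is Shannon entropy in bits, so
$0\le h\le1$. All other logarithms are natural unless a base is shown. Define
$$
\Lambda=\limsup_{n\to\infty}\frac{\mu(A_n)}{\sqrt{2n\log\log n}}.
$$
This is invariant under shifts, so it is almost surely constant. Finally, let
$\cF_j=\sigma(a_s:s\le j)$, let $\cT=\bigcap_j\cF_j$ be the {\bf remote past},
and put
$$
v=\bE\,\Var(a_0\mid\cT).
$$
We prove the following propositions and corollaries.

\begin{propn}
Every source satisfies $\Lambda\ge v\ge h^2$.
\end{propn}

\begin{propn}
Let $\eps>0$. There is a source with $h>1-\eps$ and $\Lambda<1+\eps$.
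It has a stationary coupling with a sequence of independent fair signs
in which corresponding terms differ with probability less than~$\eps$.
\end{propn}

Notice that Proposition 1 assumes no rate of mixing. If the source has mean
zero and trivial remote past, it gives $\Lambda\ge1$, however small the
entropy may be.

Let $\Lambda_{\min}(h)$ be the infimum of $\Lambda$ over all sources of
entropy at least~$h$.

\begin{cor}
If $0<h<1$, then $h^2\le\Lambda_{\min}(h)\le1$. In particular,
$\Lambda_{\min}(h)\to1$ as $h$ increases to $1$, although
$\Lambda_{\min}(1)=\infty$.
\end{cor}

\begin{cor}
Suppose $f(n)\ge0$ and $\limsup f(n)/\sqrt{2n\log\log n}=\kappa<1$.
The number of binary sequences of length $N$ in which, for $2\le n\le N$,
every block of $n$ consecutive terms has PSL at most $f(n)$
is at most $2^{(\sqrt\kappa+o(1))N}$.
\end{cor}

Corollary 3 says that an arbitrarily small loss of entropy turns the $\log n$
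in Schmidt's theorem into $\log\log n$, and that no source of positive entropy
achieves a smaller order. In particular, the bound $O(\sqrt n)$, which is
attainable at each length, cannot hold for such a source. We make no claim
about sources of entropy zero, or about the particular sequences in
\cite{Sch12}. In Proposition 2, the length from which the bound holds is
random and depends on the starting point.

Mercer's estimate suggests the answer. At length $n=2^i$, a proportion of
roughly $e^{-\psi}$ of the autocorrelations exceed $\sqrt{2n\psi}$, so
removing them should cost roughly $e^{-\psi}$ bits per term. A stationary
source must pay this for every $i$, and the sum begins to converge at
$\psi\approx\log i\approx\log\log n$.

Several ideas in the proofs are borrowed. The choice of scale in Proposition 1
is an entropy decrement argument like that of Tao \cite{Tao}, and we use the
martingale approximation of Fourier sums from Peligrad \& Wu \cite{PW}.
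In Proposition 2, freezing dangerous constraints comes from discrepancy
theory \cite{BF,LM}, and prescribing correlations through a function of a
Gaussian vector is in the manner of Krivine \cite{Kri}.

We write $|x|$ for the Euclidean norm, $\|Z\|$ for the operator norm,
$\|F\|_q$ for the $L^q$ norm of a random variable, and $e(x)=e^{2\pi\sqrt{-1}x}$.
The letters $c$ and $C$ denote positive absolute constants. Besides the
inequalities of Pinsker, Hoeffding, Azuma and Bernstein, we use these results.

\begin{itemize}
\item[(K)] Let $S$ be a sum of independent variables of mean zero, each
bounded by $b$, and let $s^2=\Var S$. If $x\to\infty$ and $xb/s\to0$, then
$\bP[S>xs]\ge\exp(-(1+o(1))x^2/2)$. This is due to Kolmogorov; see
\cite[Theorem 5.2.2]{Sto}.
\item[(M)] Suppose vector-valued martingales starting at zero have jumps
tending uniformly to zero, and their quadratic covariations converge in
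probability to continuous deterministic functions. Then they converge in law
to the corresponding Gaussian process with independent increments
\cite[Theorem 7.1.4]{EK}.
\item[(G)] If $F$ is a Lipschitz function of independent standard Gaussians
and $q\ge2$, then $\|F-\bE F\|_q\le C\sqrt q\,\||\nabla F|\|_q$ \cite{Pis}.
The number of variables may be countably infinite.
\item[(B)] If $F$ is a function of independent, possibly biased, signs,
$F^{(j)}$ is its value after the $j$th sign is reversed, and $q\ge2$, then
$\|(F-\bE F)_+\|_q\le C\sqrt q\,\|(\sum_j(F-F^{(j)})_+^2)^{1/2}\|_q$
\cite[Theorem 2]{BBLM}.
\item[(H)] If $a$ has independent coordinates of mean zero in $[-1,1]$ and
$Z$ has zero diagonal, then
$\bP[|\ip a{Za}|>x]\le2\exp(-c\min(x^2/\|Z\|_{\rm HS}^2,\,x/\|Z\|))$,
where HS denotes the Hilbert--Schmidt norm \cite{RV}.
\end{itemize}

To prove Proposition 1, we first show that a small amount of side information
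cannot remove the variance of the autocorrelations.

\medskip
{\bf Fact A.} Fix a source and $0<\gamma<1/4$. Let $L\to\infty$ along any
sequence, and put $K=\lfloor\gamma L\rfloor$, $X=A_{L+K}$ and
$\rho_k=(1-|k|/K)_+$. For each $L$, let $\Xi\supseteq\cT$ be a
$\sigma$-field that determines the first $K$ and last $K$ terms of $X$, with
$$
H(X\mid\Xi)\ge h(L-K)-o(L),
$$
and let $\Omega\in\Xi$ have probability $1-o(1)$. Then
$$
\sum_{k\ge1}\rho_k^2\,\bE\big[\one_\Omega\Var(c_k(X)\mid\Xi)\big]
\ge\big((1-2\gamma)v^2-o(1)\big)L\sum_{k\ge1}\rho_k^2.
$$

{\bf Proof of Fact A.}
Let $\cG_j=\Xi\vee\sigma(a_s:0\le s\le j)$. We claim that for fixed $g\ge1$,
\begin{equation}\label{predict}
\sum_{K\le j<L}\bE\big(\bE[a_{j+g}\mid\cG_j]-\bE[a_{j+g}\mid\cF_j]\big)^2=o(L).
\end{equation}
Indeed, the chain rule gives
$$
\sum_{K\le j<L}H(a_{j+1},\ldots,a_{j+g}\mid\cG_j)
=gH(X\mid\Xi)+O(g^2)\ge gh(L-K)-o(L).
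$$
If we condition only on $a_{j-p+1},\ldots,a_j$, each entropy tends to $gh$ as
$p\to\infty$. By Pinsker's inequality, the conditional expectation of
$a_{j+g}$ given these $p$ terms is therefore close to $\bE[a_{j+g}\mid\cG_j]$,
on average over $j$. It is close to $\bE[a_{j+g}\mid\cF_j]$ by martingale
convergence. Letting $L\to\infty$ and then $p\to\infty$ proves
(\ref{predict}).

For a real sequence $z$ supported on $[0,L+K)$ and $\omega\in[0,1]$, define
$\Psi z\in L^2(\mathbb R)$ by
$(\Psi z)(s)=K^{-1/2}\sum_{sL\le j<sL+K}z_je(j\omega)$. Then
$\|\Psi z\|^2=L^{-1}\sum_{j,j'}\rho_{j-j'}z_jz_{j'}e((j-j')\omega)$, so
\begin{equation}\label{parseval}
\begin{split}
\int_0^1\|\Psi z\|^2d\omega&=|z|^2/L,\\
\int_0^1\Var\big(\|\Psi X\|^2\mid\Xi\big)d\omega
&=\frac2{L^2}\sum_{k\ge1}\rho_k^2\Var(c_k(X)\mid\Xi).
\end{split}
\end{equation}

Fix $\ell$, and put
$$
D_j=\sum_{g=0}^{\ell-1}\big(\bE[a_{j+g}\mid\cF_j]-\bE[a_{j+g}\mid\cF_{j-1}]\big)e(g\omega),
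\qquad f_\ell(\omega)=\bE|D_0|^2.
$$
By stationarity and orthogonality of martingale differences, the mean squares
of the coefficients here, summed over all $g\ge0$, add up to $v$. Hence
$f_\ell$ converges in $L^1$ to a function $f$ with $\int f=v$.

Define $D'_j$ in the same way using $\cG$ in place of $\cF$. For $0\le j<L+K$
these are bounded martingale differences, and they vanish outside $[K,L)$.
By (\ref{predict}) and the mean ergodic theorem, for $\gamma\le s\le1$ and
all but countably many $\omega$,
$$
\frac1L\sum_{K\le j<sL}|D'_j|^2\to(s-\gamma)f_\ell(\omega),
\qquad
\frac1L\sum_{K\le j<sL}(D'_j)^2e(2j\omega)\to0
$$
in probability. Put $u_j=a_j-\bE[a_j\mid\cG_{j-\ell}]$. The sums of
$u_je(j\omega)$ and of $D'_je(j\omega)$ over an interval differ by
$O(\ell^2)$. Applying (M) to the conditional laws along subsequences, we find
that the law of $\Psi u$ given $\Xi$ converges in probability to the law of
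$\sqrt{f_\ell(\omega)}\,G$. Here
$G(s)=\gamma^{-1/2}W([s,s+\gamma]\cap[\gamma,1])$, where $W$ is standard
complex white noise, and
\begin{equation}\label{varG}
\Var\|G\|^2=\int_\gamma^1\!\!\int_\gamma^1(1-|x-y|/\gamma)_+^2\,dx\,dy
\ge(1-2\gamma)\frac{2\gamma}3.
\end{equation}

Let $m_j=\bE[a_j\mid\cT]$ on $[K,L)$, and let $m_j=a_j$ on the rest of
$[0,L+K)$. Then $m$ is $\Xi$-measurable. By (\ref{predict}) and reverse
martingale convergence, $\bE|X-m-u|^2/L\to0$ if $L\to\infty$ and then
$\ell\to\infty$. So by (\ref{parseval}), the conditional law of $\Psi(X-m)$
converges to that of $\sqrt{f(\omega)}\,G$ in $\bP\times d\omega$ measure,
while $\|\Psi m\|$ is bounded in measure.

Now suppose $Y_n$ converges in law to $Y=\sqrt f\,G$, and $b_n$ is a bounded
deterministic sequence in $L^2(\mathbb R)$. Every subsequence has a further
subsequence along which $\|b_n+Y_n\|^2$ converges in law to a constant plus
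$2\operatorname{Re}\ip bY+\|Y\|^2$, for some $b$. These two terms are
uncorrelated, since $Y$ is symmetric. Thus
$\liminf\Var\|b_n+Y_n\|^2\ge\Var\|Y\|^2$. It follows that
$$
\Var\big(\|\Psi X\|^2\mid\Xi\big)\ge f(\omega)^2\,\Var\|G\|^2-o(1)
$$
in measure. We multiply by $\one_\Omega$ and apply Fatou's lemma. The fact
follows from (\ref{parseval}) and (\ref{varG}), since $\int f^2\ge v^2$ and
$\sum_{k\ge1}\rho_k^2\sim\gamma L/3$.

\medskip
{\bf Proof of Proposition 1:}

The entropy of a random sign is at most its standard deviation, so
$$
h=H(a_0\mid\cF_{-1})\le\big(\bE\,\Var(a_0\mid\cF_{-1})\big)^{1/2}\le\sqrt v.
$$
Suppose that $\Lambda<\kappa<v$. Choose $\gamma\in(0,1/4)$ and
$\sigma,\eta>0$ with
$$
\kappa^2<\sigma^2<(1-2\gamma)v^2,\qquad \kappa^2/\sigma^2+3\eta<1.
$$

Cut $A_n$, where $n=mL$, into blocks $X_1,\ldots,X_m$ of length $L$. For a
$\sigma$-field $\Xi$, put
$$
T(\Xi)=\sum_{t=1}^mH(X_t\mid\Xi)-H(A_n\mid\Xi)\ge0.
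$$
If each $Z_t$ is determined by $X_t$ and $\Xi$, the chain rule gives
\begin{equation}\label{chain}
T(\Xi)-T\big(\Xi\vee\sigma(Z_1,\ldots,Z_m)\big)
\ge\sum_tH(Z_t\mid\Xi)-H(Z_1,\ldots,Z_m\mid\Xi).
\end{equation}
The right side is the expected relative entropy of the conditional law of
$(Z_t)$ with respect to the product of its marginals.

We first choose a scale at which $T(\cT)$ is small. The numbers
$h_i=2^{-i}H(A_{2^i}\mid\cT)$ are nonincreasing and lie in $[h,1]$.
For large $I$ and $p=\lceil\eta\log_2I\rceil$, we have
$\sum_{i=I}^{2I}(h_i-h_{i+p})\le p$. So there are arbitrarily large $i$ such
that, with $L=2^i$ and $m=2^p=i^{\eta+o(1)}$,
\begin{equation}\label{scale}
T(\cT)=mL(h_i-h_{i+p})\le L\,i^{-1+\eta+o(1)}.
\end{equation}
Note that $\log\log n\sim\log i$.

Call the first $K=\lfloor\gamma L\rfloor$ terms of a block its head. For
$1\le k<K$, let $F_{t,k}$ be the sum of $a_ja_{j+k}$ over those $j$ in the
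$t$th block for which $j+k<n$. Then $c_k(A_n)=\sum_tF_{t,k}$, and $F_{t,k}$ is
determined by $X_t$ and the heads. Let $\Omega$ be the event that
$\mu(A_s)\le\kappa\sqrt{2n\log\log n}$ for all $2\le s\le n$. For $t<m$, let
$\Omega_t$ be the event that $|F_{t,k}|\le\sqrt L\log i$ for all $k<K$.
Since $\Lambda<\kappa$, each of these events has probability $1-o(1)$,
uniformly in $t$.

On $\Omega$, let $Z_{t,k}$ be $F_{t,k}/\sqrt L$ rounded down to a multiple of
$1/m$, and elsewhere let $Z_{t,k}=0$. As $F_{t,k}$ is a difference of
autocorrelations of two initial segments, $Z_{t,k}$ takes at most $m^2$ values.

Let $\Xi_0$ be generated by $\cT$, the heads, and the $m$ events
$\Omega,\Omega_t$. Revealing the heads does not increase $T$, by
(\ref{chain}), and each event increases it by at most 1. So
$T(\Xi_0)\le T(\cT)+m$. Given $\Xi_s$, let $k_s$ be the least $k$ attaining
$$
V_s=\max_{1\le k<K}\sum_{t<m}\one_{\Omega\cap\Omega_t}\Var(F_{t,k}\mid\Xi_s),
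$$
and let $\Xi_{s+1}=\Xi_s\vee\sigma(Z_{1,k_s},\ldots,Z_{m,k_s})$. We do this
for $0\le s<L/m^2$.

The mutual information between $X_t$ and the other blocks, given $\cT$, is at
most $T(\cT)$. Hence
$$
H(X_t\mid\Xi_s)\ge hL-T(\cT)-H(A_K)-m-2sm\log_2m=h(L-K)-o(L).
$$
So Fact A applies, uniformly in $s$ and $t<m$, to $X_t$ followed by the next
head. The $k$th autocorrelation of that sequence differs from $F_{t,k}$ by a
$\Xi_0$-measurable quantity. A maximum is at least a weighted average, so
$\bE V_s\ge((1-2\gamma)v^2-o(1))n$. Since $V_s\le n\log^2i$, we have
$V_s\ge\sigma^2n$ with probability at least $i^{-o(1)}$.

Condition on $\Xi_s$, and suppose $V_s\ge\sigma^2n$. Then $\Omega$ holds, so
the event
\begin{equation}\label{forbidden}
\Big|\sum_tZ_{t,k_s}\Big|>\kappa\sqrt{2m\log\log n}+1
\end{equation}
has probability zero. Now make the $Z_{t,k_s}$ independent, keeping their
conditional laws. Those for which $\Omega_t$ holds are bounded by $1+\log i$
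and have total variance at least $(\sigma^2-o(1))m$. Fix the values of the
others, and apply (K) in whichever direction leads away from zero. This shows
that (\ref{forbidden}) now has probability at least
$p_0=i^{-\kappa^2/\sigma^2-o(1)}$. The relative entropy of the true law with
respect to the product law is therefore at least $-\log_2(1-p_0)\ge p_0$.

Summing (\ref{chain}) over $s$ gives
$$
T(\cT)+m\ge\frac L{m^2}\,i^{-\kappa^2/\sigma^2-o(1)}
=L\,i^{-\kappa^2/\sigma^2-2\eta-o(1)}.
$$
This contradicts (\ref{scale}), and Proposition 1 is proved.

\medskip
To prove Proposition 2, we need some terminology and three more facts.
Letters used in the last two proofs are now free again.

Choose a uniformly random 2-adic integer. An interval of $2^i$ integers is
{\bf dyadic} if its left endpoint is congruent to this number modulo $2^i$.
All other randomness will consist of independent identically distributed
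variables attached to the sites $j\in\Z$, and all constructions will commute
with shifts. The product of a Bernoulli shift and an ergodic rotation is
ergodic, so every sequence of signs that we construct is a source.
Our estimates hold conditionally on the dyadic grid, and uniformly in it.

Matrices are indexed by $\Z$, and $\doteq$ means equality off the diagonal.
A stationary symmetric random matrix $Z$ is {\bf centered} if $\bE Z_{0,k}=0$
for all $k\ge1$, where this expectation also averages over the grid.

For a dyadic interval $J$ with $|J|\ge2$, the Haar function $\psi_J$ equals
$|J|^{-1/2}$ on the left half of $J$, $-|J|^{-1/2}$ on the right half, and 0
elsewhere. An {\bf index} is a pair $\alpha=(k,J)$ with $k\ge1$. Its
{\bf level} $i=i(\alpha)$ is the least $i\ge2$ with $\max(k,|J|)\le2^i$, and it
is {\bf principal} if $|J|\ge2^i/i^{10}$. A {\bf cell} consists of all principal
indices with a given level and a given $J$. A symmetric matrix $Z$ determines
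the array
$$
Z_\alpha=\sum_j\psi_J(j)Z_{j,j+k}.
$$
We have $(xx^T)_\alpha=\ip x{B_\alpha x}$, where
$(B_\alpha x)_j=\frac12(\psi_J(j)x_{j+k}+\psi_J(j-k)x_{j-k})$.
The matrices $\sqrt2B_\alpha$ are orthonormal in the Hilbert--Schmidt sense.
Put $w_\alpha(j)=\psi_J(j)^2+\psi_J(j-k)^2$ and
$|x|_\alpha^2=\sum_jw_\alpha(j)x_j^2$. Then
\begin{equation}\label{local}
\sum_jw_\alpha(j)=2,\qquad |B_\alpha x|\le|x|_\alpha,\qquad
(B_\alpha x)_j^2\le\tfrac12w_\alpha(j)\sup_{j'}x_{j'}^2.
\end{equation}

A random array $V=(V_\alpha)$ is {\bf tame} if $\|V_\alpha\|_q=O(\sqrt q)$,
uniformly in $\alpha$ and $q\ge2$. It is {\bf $\tau$-small} if it is tame and,
for each cell of level $i$, the probability that $|V_\alpha|>\tau\sqrt{\log i}$
somewhere in the cell is $O(i^{-10})$. For tame $V$, put
$$
V(k,m)=\sum_J\ip{\one_{[0,m)}}{\psi_J}V_{(k,J)},\qquad
[V]=\limsup_{n\to\infty}\max_{1\le k,m\le n}\frac{|V(k,m)|}{\sqrt{n\log\log n}}.
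$$
Given an integer $r\ge1$, a {\bf family} of {\bf order} $i>r$ is a set
$$
\Phi=\big\{(k,J):2^{i-r}\le|J|\le2^{i+r},\ J\cap\{p,p'\}\ne\emptyset\big\},
$$
where $k\le2^i$ and $p,p'$ are fixed and $|p-p'|\le2^i$. A family has at most
$4r+2$ members, and each member satisfies $|i(\alpha)-i|\le r$ and
$|J|\ge2^{i(\alpha)-r}$. The number of families containing a given index is
bounded in terms of~$r$.

\medskip
{\bf Fact B.} The following hold almost surely.

(a) If $V$ is $\tau$-small, then $[V]\le C\tau$.

(b) Suppose also that each cell of level $i$ is declared bad with probability
$O(i^{-10})$, and that $\sum_{\alpha\in\Phi}V_\alpha^2\le\lambda^2\log i$ for
every family of large order $i$ that meets no bad cell. Then
$[V]\le\lambda+C2^{-r/2}\tau$.

(c) If $b$ is a source and $bb^T$ is centered and tame, then
$\Lambda\le[bb^T]/\sqrt2$.

\medskip
{\bf Proof of Fact B.}
Let $2^{i-1}<n\le2^i$. Only intervals $J$ containing $0$ or $m$ contribute to
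$V(k,m)$, and their coefficients are at most $\min(|J|^{1/2},2^i|J|^{-1/2})$
in size. There are $O(4^s)$ indices of level at most $s$ for which $J$ meets
$[0,2^s]$. By tameness and the Borel--Cantelli lemma, all of them satisfy
$V_\alpha=O(s)$. So the series converges absolutely, and the terms with
$|J|\notin[2^ii^{-4},2^ii^4]$ contribute $o(\sqrt n)$.

As $k$ and $m$ vary, the remaining indices lie in $O(i^5)$ cells of level
$i+O(\log i)$. By Borel--Cantelli again, for large $i$ they all satisfy
$|V_\alpha|\le2\tau\sqrt{\log i}$, and none lies in a bad cell. Summing
geometric series proves (a). For (b), the terms with
$2^{i-r}\le|J|\le2^{i+r}$ form a family and contribute at most
$\lambda\sqrt{m\log i}$, by the inequalities of Cauchy--Schwarz and Bessel.
The others contribute at most $C2^{-r/2}\tau\sqrt{n\log i}$.

For (c), truncate the series for $(bb^T)(k,m)$ at $|J|\le2^s$, with $s$ large.
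The result differs from $\sum_{0\le j<m}b_jb_{j+k}$ by a bounded combination of
the averages of $b_jb_{j+k}$ over the dyadic intervals of length $2^s$
containing $0$ or $m$. These averages tend to zero by the ergodic theorem.
So $c_k(b_0,\ldots,b_{n-1})=(bb^T)(k,n-k)$, which proves (c).

\medskip
A trigonometric polynomial with frequencies in an interval of length $2^{i+1}$
has supremum at most twice its maximum over $C2^i$ equally spaced points.
So if it is random and $q\ge i$, then
\begin{equation}\label{net}
\big\|\sup_\omega|F(\omega)|\big\|_q\le C\sup_\omega\|F(\omega)\|_q.
\end{equation}
Call a random sequence $x$ {\bf $K$-subgaussian} if
$\|\ip fx\|_q\le K\sqrt q\,|f|$ for all finitely supported $f$ and all $q\ge2$.
For a cell of level $i$, let $\cJ(x)$ be the operator norm of the matrix whose
rows are the vectors $2B_\alpha x$, with $\alpha$ in the cell. This matrix is the
Jacobian of $x\mapsto(\ip x{B_\alpha x})_\alpha$. Let $J^+$ be the interval of
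length $2^{i+1}$ with the same left endpoint as $J$. By Parseval's identity,
$\cJ(x)\le|J|^{-1/2}\sup|\widehat{x\one_{J^+}}|+\sup|\widehat{x\psi_J}|$.
So for $K$-subgaussian $x$, (\ref{net}) gives
\begin{equation}\label{jac}
\|\cJ(x)\|_{2i}\le CKi^6.
\end{equation}

The next fact collects rare large entries of an array into a matrix of small
norm.

\medskip
{\bf Fact C.} Let $\cG$ be a $\sigma$-field, and let $U$ be an array with
$\bE[U_\alpha\mid\cG]=0$. Suppose that, given $\cG$, either

(a) each $U_\alpha$ is a Lipschitz function of a standard Gaussian sequence
$\xi$, or

(b) each $U_\alpha$ is a constant plus $\ip\xi{B_\alpha\xi}$, where the $\xi_j$
are independent signs.

\noindent
Let $N$ exceed a suitable absolute constant, and let $\tau\ge1/N$. Suppose that
for each cell of level $i\ge N$, the operator norm $\cJ$ of the Jacobian of
$\xi\mapsto(U_\alpha)_\alpha$ satisfies $\|\cJ\|_{2i}\le i^7$, and each $\alpha$ in
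the cell satisfies
$$
\|U_\alpha\|_4\le i,\qquad \bP\big[|U_\alpha|>\tau\sqrt{\log i}\big]\le i^{-300}.
$$
Then there is a centered matrix $\Gamma$ with $\|\Gamma\|\le N^{-8}$, with
$\Gamma_\alpha=0$ at levels below $N$, and with
$\|\Gamma_\alpha\|_q\le2\|U_\alpha\|_q$ for all $\alpha$ and $q\ge2$, such that
for each cell of level $i\ge N$,
$$
\bP\big[\,|U_\alpha-\Gamma_\alpha|>8\tau\sqrt{\log i}
\mbox{ somewhere in the cell}\,\big]\le i^{-11}.
$$

{\bf Proof of Fact C.}
Fix a cell of level $i\ge N$, and put $T=\tau\sqrt{\log i}\ge1/i$. Choose a
smooth $\phi$ with $\phi(u)=0$ for $|u|\le3T$, with $\phi(u)=u$ for $|u|\ge4T$,
and with $0\le\phi(u)/u\le1$, $|\phi'|\le C$ and $|\phi''|\le C/T$. Put
$$
\gamma_\alpha=\phi(U_\alpha)-\bE[\phi(U_\alpha)\mid\cG],\qquad
F(\omega)=\sum_{\alpha=(k,J)}\gamma_\alpha e(k\omega),
$$
where sums run over the cell. Since $|u-\phi(u)|\le4T$ and
$\bE[U_\alpha\mid\cG]=0$, we always have $|U_\alpha-\gamma_\alpha|\le8T$.

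Let $Q=(\sum_\alpha(|U_\alpha|-T)_+^2)^{1/2}$. By Cauchy--Schwarz,
$\bE Q^2\le2^ii^{-148}$. So the event $\Omega\in\cG$ that
$\bE[Q\mid\cG]\le2^{i/2}i^{-60}$ has probability at least $1-i^{-28}$.
Now $Q$ is a convex 1-Lipschitz function of $(U_\alpha)$. In case (a), this gives
$|\nabla Q|\le\cJ$. In case (b), each $U_\alpha$ is affine in each $\xi_j$, so
$\sum_j(Q-Q^{(j)})_+^2\le4\cJ^2$. By (G) or (B),
$$
\|\one_\Omega Q\|_{2i}\le2^{i/2}i^{-60}+Ci^8\le2^{1+i/2}i^{-60}.
$$

Let $\nu\le\min(2^i,i^2Q^2)$ be the number of $\alpha$ with $|U_\alpha|\ge2T$.
In case (a), $|\nabla F(\omega)|\le C\cJ\sqrt\nu$. In case (b), only the $2^{i+1}$
signs in $J^+$ matter, and reversing one changes each $U_\alpha$ by at most
$4|J|^{-1/2}\le T$. Taylor's formula then gives
$$
\sum_j|F(\omega)-F^{(j)}(\omega)|^2\le C\cJ^2\nu+C2^i\Big(\frac{\nu}{T|J|}\Big)^2
\le C\nu(\cJ^2+i^{22}).
$$
In both cases, (G) or (B) and H\"older's inequality give
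$\|\one_\Omega F(\omega)\|_i\le C2^{i/2}i^{-47}$.

The matrix $2\sum_\alpha\gamma_\alpha B_\alpha$ has array $\gamma_\alpha$ on the
cell and 0 elsewhere, and its norm is at most $2|J|^{-1/2}\sup|F|$. By
(\ref{net}) and Markov's inequality, this norm exceeds $i^{-20}$ with probability
at most $i^{-28}+(Ci^{-22})^i\le i^{-11}$. When it does, we replace the matrix
by zero.

Let $\Gamma$ be the sum of these matrices over all cells of level at least $N$.
Each is supported on $J^+\times J^+$, and each site lies in $J^+$ for at most
$Ci^{10}$ cells of level $i$. Hence
$\|\Gamma\|\le C\sum_{i\ge N}i^{-10}\le N^{-8}$. Along any diagonal, the part of
$\Gamma$ of level $i$ is a bounded stationary sequence with sum zero on each
dyadic interval of length $2^i$. So it has mean zero, and $\Gamma$ is centered.
The remaining assertions are immediate from the construction.

\medskip
The last fact says that a matrix of small norm can be cancelled by changing a
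few signs.

\medskip
{\bf Fact D.} Let $\delta>0$ be sufficiently small in terms of $K$. Let $b$ be a
$K$-subgaussian sequence of signs with $bb^T\doteq V+\Gamma$, where $V$ is centered
and tame and $\|\Gamma\|\le\delta^3$. Then there is a sequence of signs $b^*$ with
$\bP[b^*_0\ne b_0]\le2\delta$ such that $b^*b^{*T}$ is centered and tame, and
$$
[b^*b^{*T}]\le[V]+C(\log(1/\delta))^{-1/4}.
$$

{\bf Proof of Fact D.}
Let $\cG$ contain all randomness used so far. Let $\Theta$ be
$-(1-\delta)^2\delta^{-2}\Gamma$ with its diagonal deleted, so that
$\|\Theta\|\le2\delta$. Let $\Sigma$ have unit diagonal and off-diagonal entries
$\operatorname{arsinh}(e\,\Theta_{jj'})$. The operator norm is submultiplicative
for entrywise products, so the power series of arsinh gives
$\|\Sigma-I\|\le C\delta$. Put $\zeta=\Sigma^{1/2}\xi$, where $\xi$ is a new
standard Gaussian sequence. For $j\ne j'$,
$$
\bE[\sin\zeta_j\sin\zeta_{j'}\mid\cG]=e^{-1}\sinh\Sigma_{jj'}=\Theta_{jj'}.
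$$
So $y_j=(1-\delta)b_j+\delta\sin\zeta_j$ satisfies
$\bE[yy^T\mid\cG]\doteq(1-\delta)^2V$. Let $b'$ consist of conditionally
independent signs with means $y_j$. Then $\bP[b'_0\ne b_0]\le\delta$, and
$$
b'b'^T\doteq(1-\delta)^2V+U+U',
$$
where $U=yy^T-\bE[yy^T\mid\cG]$ and $U'=b'b'^T-yy^T$.

By (\ref{local}), $U_\alpha$ is a $C\delta$-Lipschitz function of $\xi$. Splitting
according to the parity of $\lfloor j/k\rfloor$ writes $U'_\alpha$ as two sums of
conditionally independent terms $\psi_J(j)(b'_jb'_{j+k}-y_jy_{j+k})$. The factor
in parentheses has mean zero, size at most 2 and variance at most $8\delta$, so
its $L^q$ norm is at most $C\delta^{1/q}\le C\sqrt{q/\log(1/\delta)}$. Using (G),
Hoeffding's inequality for subgaussian terms, and Bernstein's inequality, we get
\begin{equation}\label{round}
\|U_\alpha\|_q+\|U'_\alpha\|_q\le
C\min\Big(\sqrt{q/\log(1/\delta)},\ \sqrt{q\delta}+q|J|^{-1/2}\Big).
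\end{equation}
In the same way, $y$ and $b'$ are subgaussian with constant
$K+C(\log(1/\delta))^{-1/2}$.

By (\ref{jac}), and by (\ref{round}) with $q=300\log i$, Fact C applies to $U$ and
to $U'$ with $N=\delta^{-1/2}$ and $\tau=\delta^{1/4}$. Let $\Gamma'$ be the sum of
the two matrices it provides, and let $W=U+U'-\Gamma'$. Then $W$ is centered, and
$$
b'b'^T\doteq(1-\delta)^2V+W+\Gamma',\qquad
\|\Gamma'\|\le2\delta^4\le(\delta^{5/4})^3.
$$
We can therefore repeat the construction with $\delta_t=\delta^{(5/4)^t}$ for
$t=0,1,2,\ldots$. The subgaussian constants stay below $K+1$. Each sign almost
surely changes only finitely often, and the limit $b^*$ satisfies
$\bP[b^*_0\ne b_0]\le2\delta$. By bounded convergence, $b^*b^{*T}$ is centered. Its
array is $\lambda V+\sum_t\lambda_tW_t$, with constants
$\lambda,\lambda_t\in[0,1]$.

The sum is tame by the first bound in (\ref{round}). Consider a cell of level
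$i$. At most $i$ values of $t$ satisfy $\delta_t^{-1/2}\le i$. Outside an event of
probability $2i^{-10}$, these contribute at most
$16\sum_t\delta_t^{1/4}\sqrt{\log i}$ throughout the cell. For every other $t$,
$$
\|W_{t,\alpha}\|_i\le C(\log(1/\delta_t))^{-1/4}.
$$
This follows from the first bound in (\ref{round}) if $i^2\le\log(1/\delta_t)$, and
from the second otherwise. By Markov's inequality and a union bound, these $t$
contribute at most $C(\log(1/\delta))^{-1/4}$ throughout the cell, outside an event
of probability $2^{-i}$. So the sum is $C(\log(1/\delta))^{-1/4}$-small, and
Fact B(a) finishes the proof.

\medskip
{\bf Proof of Proposition 2:}

Facts C and D can repair a proportion $i^{-300}$ of the entries of level $i$.
For the sharp constant, we must handle a proportion close to $i^{-1}$. We do so
by revealing a random sequence in finitely many steps and freezing the entries
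that become large.

Let $\eps>0$ be small. We choose large integers $r,\kappa,R,i_0$ in this order, each
depending on the earlier choices, and put $M=r^2$ and $\theta=50/r$. Implied
constants may depend on $\eps,r,\kappa,R$, but not on $i_0$. We write $o(1)$ for a
bound that tends to zero when $i\to\infty$ and then $i_0\to\infty$. An event attached
to level $i$ is {\bf negligible} if it has probability $O(i^{-\kappa})$.

Let $\chi$ be odd and smooth, with $0\le\chi'\le1$, with $\chi(x)=x$ for
$|x|\le\eps/2$, and with $\chi(x)=\eps$ for $x\ge2\eps$. Then
$1-\chi'(x)\le2|x|/\eps$. Let $g$ be a standard Gaussian sequence, and put
$a_j=\chi(g_j)/\eps$. Give each site an independent uniform label in
$\{1,\ldots,M\}$. Let $\Pi_t$ be the projection onto the sites with label $t$, and
write $a^t=\Pi_ta$ and $a^{<t}=\sum_{s<t}a^s$. Let $\cG_t$ be generated by the grid,
the labels, and the $g_j$ with label at most $t$.

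Call a sum over $j$ {\bf local} if its $j$th term depends only on the labels and
Gaussians in the translate by $j$ of a fixed set of at most five sites. A local
sum splits into at most 21 sums of independent terms, so Hoeffding's inequality
applies to it with a different absolute constant.

\medskip
{\it Step 1: the dangerous indices.} Put
$$
z_{t,\alpha}=2\Pi_tB_\alpha a^{<t},\qquad
X_{t,\alpha}=\ip{z_{t,\alpha}}{a^t},\qquad
W^0_\alpha=\sum_t\ip{a^t}{B_\alpha a^t}.
$$
Thus $X_{t,\alpha}$ is the sum of $\psi_J(j)a_ja_{j+k}$ over those $j$ for which the
labels of $j$ and $j+k$ are distinct and have maximum $t$, while $W^0_\alpha$ is the
sum over equal labels. If $f$ is determined by the labels, Azuma's inequality gives
\begin{equation}\label{azuma}
\bP\Big[\Big|\sum_jf_ja_ja_{j+k}\Big|>x\ \Big|\ \cG_0\Big]\le2\exp(-x^2/2|f|^2).
\end{equation}
For $X_{t,\alpha}$ and $W^0_\alpha$, the quantity $|f|^2$ is a local sum with mean at
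most $2/M$. For principal $\alpha$, it exceeds $3/M$ with probability
$O(\exp(-2^{i/2}))$. Hence
\begin{equation}\label{incr}
\bP\big[\max(|X_{t,\alpha}|,|W^0_\alpha|)>\theta\sqrt{\log i}\big]=O(i^{-400}).
\end{equation}
Let $\bar X_{t,\alpha}$ be the point of
$[-\theta\sqrt{\log i},\theta\sqrt{\log i}]$ nearest to $X_{t,\alpha}$, where
$i=i(\alpha)$. For a family $\Phi$ of order $i\ge i_0$, put
$$
Q_t(\Phi)=\Big(\sum_{\alpha\in\Phi}\max_{0\le t'\le t}
\Big(\sum_{s\le t'}\bar X_{s,\alpha}\Big)^2\Big)^{1/2},
\qquad \lambda_i=(1+3\eps)\sqrt{2\log i}.
$$
Let $D^0_t$ be the union of those families for which $Q_{t-1}(\Phi)>\lambda_i$.
These sets increase with $t$ and consist of principal indices. A cell of level $i$
is {\bf overfull} at step $t$ if it contains more than $2^ii^{-1-\eps}$ members of
$D^0_t$. Let $D_t$ be $D^0_t$ with the overfull cells removed. It is
$\cG_{t-1}$-measurable. At each level, only $O(1)$ cells that meet families can
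contribute at a given site, so for every $j$,
\begin{equation}\label{sparse}
\sum_{\alpha\in D_t}w_\alpha(j)\log i(\alpha)
=O\Big(\sum_{i\ge i_0-r}\frac{\log i}{i^{1+\eps}}\Big)=o(1).
\end{equation}

We claim that being overfull is negligible. Take a unit vector
$(u_\alpha)_{\alpha\in\Phi}$ and times $t_\alpha\le M$. Then
$\sum_\alpha u_\alpha\sum_{s\le t_\alpha}X_{s,\alpha}$ has the form in (\ref{azuma}).
Averaging over the pair of labels and using the orthonormality of the $\psi_J$ gives
$\bE|f|^2\le1$. So $|f|^2\le1+\eps$, except with probability $O(\exp(-2^{i/2}))$.
We take a union bound over the times and over a finite net of unit vectors, and use
(\ref{incr}) in its conditional form. Outside a negligible set of labelings, this
gives
$$
\bP[Q_M(\Phi)>\lambda_{i'}-1\mid\cG_0]=O(i^{-1-2\eps})
$$
simultaneously for all the $O(2^i)$ families meeting a given cell of level $i$, where
$i'$ is the order of $\Phi$. The number of members of $D_M^0$ in the cell is at most
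$$
F=\sum_\Phi\min\big(1,(Q_M(\Phi)-\lambda_{i'}+1)_+\big),
$$
which has conditional mean $O(2^ii^{-1-2\eps})$. As a function of the $X_{t,\alpha}$,
it involves $O(1)$ cells and has bounded partial derivatives. By (G) and (\ref{jac}),
its conditional variance is $O(2^ii^{12})$. Chebyshev's inequality proves the claim.

Now define the stopped array
$$
Y_\alpha=\sum_{t=1}^M\one[\alpha\notin D_t]\,\bar X_{t,\alpha}.
$$
It is $M\theta$-small. If $\Phi$ meets no cell that is ever overfull, then all its
coordinates stop no later than the first step at which $Q_t(\Phi)>\lambda_i$. So the
Euclidean norm of $Y$ on $\Phi$ is at most
$\lambda_i+\theta\sqrt{(4r+2)\log(i+r)}$. For large $r$, Fact B(b) gives
\begin{equation}\label{main}
[Y]\le(1+3\eps)\sqrt2+C\theta\sqrt r+C2^{-r/2}M\theta\le\sqrt2+C\eps.
\end{equation}

\medskip
{\it Step 2: a sequence whose array is close to $Y$.} Define $P_t$ by
$$
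I-P_t=\Big(I+\kappa\sum_{\alpha\in D_t}z_{t,\alpha}z_{t,\alpha}^T\Big)^{-1},
$$
understood as the decreasing strong limit over finite subsets of $D_t$. Then
$0\le P_t\le\Pi_t$, and
\begin{equation}\label{proj}
\ip u{P_tu}\le\kappa\sum_{\alpha\in D_t}\ip u{z_{t,\alpha}}^2,\qquad
|(I-P_t)z_{t,\alpha}|^2\le\frac1\kappa\quad(\alpha\in D_t).
\end{equation}
By (\ref{local}) and (\ref{sparse}), the diagonal entries of $P_t$ are uniformly $o(1)$.

Subtracting $P_ta^t$ from $a^t$ nearly freezes the indices in $D_t$, but it changes the
covariance. We restore the lost covariance in slightly shifted positions. With
$(Sx)_j=x_{j+1}$, put
$$
\Sigma=(\bE a_0^2)\sum_{t=1}^M(2P_t-P_t^2),\qquad
\bar\Sigma=\frac1R\sum_{s=1}^RS^{-s}\Sigma S^s.
$$
Both lie between $0$ and $I$. Let $d^t=P_ta^t$ for $t\le M$. Let
$d^{M+1}=\bar\Sigma^{1/2}g'$, where $g'$ is a new standard Gaussian sequence, and let
$a^{M+1}=0$. Applying $\chi$ to each coordinate, define
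$$
\Delta^t=a^t-\chi(d^t),\qquad x^t=\Delta^1+\cdots+\Delta^t,\qquad x=x^{M+1}.
$$
Then $|x_j-a_j|\le2\eps$ for all $j$. Given $\cG_{t-1}$, the increment $\Delta^t$ is an
odd $(2/\eps)$-Lipschitz function of new Gaussians. So it has conditional mean zero,
and every $x^t$ is $(CM/\eps)$-subgaussian.

Each $d^t_j$ has conditional mean zero and variance $o(1)$. By (G) with $q=2$ and the
bound on $1-\chi'$, the conditional covariance matrix of $d^t-\chi(d^t)$ has norm
$o(1)$. So, up to errors of norm $o(1)$, the conditional covariance of $\Delta^t$ is
$(\bE a_0^2)(\Pi_t-P_t)^2$ for $t\le M$, and $\bar\Sigma$ for $t=M+1$. Writing
$U^t=x^t(x^t)^T-\bE[x^t(x^t)^T\mid\cG_{t-1}]$, we obtain
\begin{equation}\label{decomp}
xx^T\doteq\sum_{t=1}^{M+1}U^t+(\bar\Sigma-\Sigma)+\Gamma^0,\qquad\|\Gamma^0\|=o(1).
\end{equation}
The matrices $U^t$ and $\bar\Sigma-\Sigma$ are centered. Since
$\sum_j|\psi_J(j-s)-\psi_J(j)|\le4s|J|^{-1/2}$, we have
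$|(\bar\Sigma-\Sigma)_\alpha|\le4R|J|^{-1/2}$, so this array is $\eps$-small. Finally,
\begin{equation}\label{split}
\sum_{t=1}^{M+1}U^t_\alpha=Y_\alpha+\sum_{t=0}^{M+1}W^t_\alpha,
\end{equation}
where $W^{M+1}=U^{M+1}$ and, for $1\le t\le M$,
$$
W^t_\alpha=U^t_\alpha-\ip{a^t}{B_\alpha a^t}-\one[\alpha\notin D_t]\,\bar X_{t,\alpha}.
$$

\medskip
{\it Step 3: different indices interfere little.} Let $\beta=(l,J)$ be principal, of
level $i$. We claim that, outside a negligible event,
\begin{equation}\label{incoh}
\one[\beta\notin D_t]\,|P_tz_{t,\beta}|^2=o(1),\qquad
|\bar\Sigma^{1/2}B_\beta a|^2\le1/\kappa+o(1).
\end{equation}

Fix $t\le M$. Put $u^0=z_{t,\beta}$, and $u^s=S^sB_\beta a$ for $1\le s\le R$. For
fixed $s$, write $\ip{u^s}{z_{t,\alpha}}=m_\alpha+Z_\alpha$, where $m_\alpha$ is the
mean over $g$ and the labels. We first show that, outside a negligible event,
\begin{equation}\label{fluct}
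\sum_{\alpha\in D_t}Z_\alpha^2=o(1).
\end{equation}
The inner product is a local sum. So by (\ref{local}),
$\|Z_\alpha\|_q\le C\sigma_\alpha\sqrt q$, where
$\sigma_\alpha^2=\sum_jw_\alpha(j)w_\beta(j+s)$. For a suitable constant $C_\kappa$, the
variables $Z'_\alpha=(Z_\alpha^2-C_\kappa\sigma_\alpha^2\log i(\alpha))_+$ therefore satisfy
$$
\bE Z'_\alpha\le\sigma_\alpha^2\,i(\alpha)^{-\kappa-2},\qquad
\|Z'_\alpha\|_2\le C\sigma_\alpha^2.
$$
By (\ref{sparse}), $\sum_{\alpha\in D_t}\sigma_\alpha^2\log i(\alpha)=o(1)$. So it
suffices to bound the sum of $Z'_\alpha$ over all members of families of order at least
$i_0$. For these indices, $\sum_\alpha w_\alpha(j)=O(1)$ at each level, and hence
$\sum_\alpha\sigma_\alpha^2=O(1)$ at each level.

The levels at least $i/2$ contribute $O(i^{-\kappa-1})$ in expectation, and hence at
most $1/i$ outside a negligible event. The lower levels contribute $o(1)$ in
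expectation. Group their indices by position, using dyadic intervals of length
$2^{\lceil i/2\rceil}$. There are $O(|J|2^{-i/2})$ groups with nonzero sum, and each sum
has $L^2$ norm $O(i2^{i/2}/|J|)$. Each depends only on sites within $O(2^{i/2})$ of its
interval or of the translates of that interval by $\pm l$, so it is independent of all
but $O(1)$ of the others. The total variance is $O(i^{12}2^{-i/2})$, and Chebyshev's
inequality gives (\ref{fluct}).

Now consider the means. For $s=0$, $m_\alpha$ is a constant multiple of
$\operatorname{tr}(B_\alpha B_\beta)$, so it vanishes for $\alpha\ne\beta$. With
(\ref{proj}) and (\ref{fluct}), this proves the first part of (\ref{incoh}).

For $s\ge1$, we have $|m_\alpha|\le2|\operatorname{tr}(B_\alpha S^sB_\beta)|$. Off the
diagonal, the symmetric part of $S^sB_\beta$ is within $o(1)$, in Hilbert--Schmidt norm,
of $\frac12(B_{(l+s,J)}+B_{(|l-s|,J)})$, where the last term is omitted if $s=l$. Let
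$\nu$ be the number of $k$ with $|k-l|\le R$ and $(k,J)\in D^0_M$. By (\ref{proj}),
(\ref{fluct}) and Bessel's inequality, outside a negligible event,
\begin{equation}\label{nu}
|\bar\Sigma^{1/2}B_\beta a|^2\le\frac2R\sum_{s=1}^R\sum_{t=1}^M\ip{u^s}{P_tu^s}
\le\frac{C\kappa M\nu}R+o(1).
\end{equation}

If $(k,J)\in D^0_M$, then $|X_{t,(k,J')}|\ge c_r\sqrt{\log i}$ for some pair $(t,J')$,
where $c_r>0$ depends only on $r$. Here $|J'|$ is within a factor $4^r$ of $|J|$, and $J'$
is within distance $2^r|J|$ of $J$. So the number of possible pairs is bounded in terms of
$r$. If $p$ values of $k$ share one pair, then some signed sum $\sum_k\pm X_{t,(k,J')}$
is at least $c_rp\sqrt{\log i}$. Given the labels, such a sum is a quadratic form in $a$
with zero diagonal, Hilbert--Schmidt norm at most $\sqrt p$, and operator norm at most
$p|J'|^{-1/2}$. By (H), it is this large with probability $O(i^{-cc_r^2p})$. We choose
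$p$ with $cc_r^2p\ge\kappa$ and take a union bound over the $O(1)$ possible sums.
Outside a negligible event, $\nu$ is then bounded in terms of $r$ and $\kappa$ alone.
Taking $R$ large in (\ref{nu}) proves the second part of (\ref{incoh}).

\medskip
{\it Step 4: the error arrays.} We check that Fact C(a) applies to each $W^t$, with
$\cG=\cG_0$ for $t=0$ and $\cG=\cG_{t-1}$ otherwise. The conditional means vanish; for
$\bar X_{t,\alpha}$ this follows by symmetry. Each entry is an $O(1)$-Lipschitz function
of the new Gaussians, so the arrays are tame. By (\ref{jac}) and the chain rule, their
Jacobians on a cell have $\|\cJ\|_{2i}=O(i^6)$. For $W^0$, (\ref{incr}) gives the tail
condition with $\tau=\theta$.

For $1\le t\le M$, we may replace $\bar X$ by $X$ when estimating tails, by (\ref{incr}).
The gradient of $W^t_\beta$ with respect to $a^t$ is then
\begin{align*}
&(I-P_t)z_{t,\beta}-\one[\beta\notin D_t]z_{t,\beta}-2P_tB_\beta a^t\\
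&\qquad-2(\Pi_t-P_t)B_\beta\sum_{s\le t}\chi(d^s)
+2P_t\operatorname{diag}\big(1-\chi'(d^t)\big)B_\beta x^t.
\end{align*}
By (\ref{local}) and (\ref{proj}), its length is at most
$$
\kappa^{-1/2}+\one[\beta\notin D_t]\,|P_tz_{t,\beta}|+2|P_tB_\beta a^t|
+\frac C\eps\sum_s|d^s|_\beta.
$$
The gradient of $W^{M+1}_\beta$ with respect to $g'$ is
$-2\bar\Sigma^{1/2}\operatorname{diag}(\chi'(d^{M+1}))B_\beta x$, whose length is at most
$$
2|\bar\Sigma^{1/2}B_\beta a|+\frac C\eps\sum_s|d^s|_\beta.
$$

Take $q=400\log i$. The quantities $|d^s|_\beta$ and $|P_tB_\beta a^t|$ have conditional
mean square $o(1)$, because $P_t$ and $\bar\Sigma$ have diagonal entries $o(1)$. They are
$O(|J|^{-1/2})$-Lipschitz in the Gaussians of their own step, so by (G) their $L^q$ norms
are $o(1)$. The two quantities in (\ref{incoh}) are always at most 4, so their square
roots have $L^q$ norm at most $\kappa^{-1/2}+2e^{-\kappa/400}+o(1)$. Thus the gradients
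with respect to the Gaussians have $L^q$ norm at most $C\eps^{-1}\kappa^{-1/2}+o(1)$.
For large $\kappa$ and $i_0$, (G) and Markov's inequality give
$$
\bP\big[|W^t_\beta|>(\eps/M)\sqrt{\log i}\big]=O(i^{-400})\qquad(1\le t\le M+1)
$$
for all sufficiently large $i$. So Fact C applies with $\tau=\eps/M$ and any sufficiently
large $N$.

Let $\Gamma^1$ be the sum of $\Gamma^0$ and the $M+2$ matrices provided by Fact C. By
(\ref{decomp}) and (\ref{split}), $xx^T\doteq V^1+\Gamma^1$, where $V^1$ is centered and
its array is $Y$ plus a $C\eps$-small array. So $[V^1]\le\sqrt2+C\eps$, by (\ref{main})
and Fact B(a).

\medskip
{\it Step 5: passing to signs.} Let $y=x/(1+2\eps)$, which has coordinates in $[-1,1]$,
and let $b$ consist of conditionally independent signs with means $y_j$. Whenever
$|g_j|\ge2\eps$, we have $|y_j-\operatorname{sgn}g_j|\le4\eps$. Hence
$\bP[b_0\ne\operatorname{sgn}g_0]\le C\eps$. Also, for principal $\alpha$, we have
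$\sum_jw_\alpha(j)(1-y_j^2)\le C\eps$ outside a negligible event.

Split $(bb^T-yy^T)_\alpha$ into two sums of conditionally independent terms, as in the
proof of Fact D. The last sum bounds their total variance. By the inequalities of
Hoeffding and Bernstein and by (\ref{jac}), this array is tame and Fact C(b) applies to it
with $\tau=C\sqrt\eps$. We obtain
$$
bb^T\doteq V+\Gamma,\qquad[V]\le\sqrt2+C\sqrt\eps,
$$
where $V$ is centered and tame. We can make $\|\Gamma\|$ as small as we please by taking
$i_0$ and then $N$ large, while $b$ remains $(CM/\eps)$-subgaussian. So Fact D applies
with $\delta$ as small as we please. By Fact B(c), the resulting source $b^*$ has
$\Lambda\le1+C\sqrt\eps$. It also satisfies $\bP[b^*_0\ne\operatorname{sgn}g_0]\le C\eps$.

The fair signs $\operatorname{sgn}g_j$ are determined by $b^*$ and the set of
disagreements. So $b^*$ has entropy at least $1-H_2(C\eps)$, where $H_2$ is the binary
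entropy function. As $\eps$ was arbitrary, Proposition 2 is proved.

\medskip
{\bf Proof of Corollary 3:}

The lower bound is Proposition 1. The upper bound follows from Proposition 2 on letting
$\eps\to0$. The only source of entropy 1 consists of independent fair signs, and it has
$\Lambda=\infty$ by \cite{Sch14}.

\medskip
{\bf Proof of Corollary 4:}

The set of sequences being counted is closed under taking blocks, so we may assume that
their number is $2^{(h+o(1))N}$ for some $h>0$. The doubly infinite sequences all of whose
blocks lie in this set form a subshift of topological entropy $h$ bits. This subshift
carries an ergodic measure of entropy $h$ \cite[Chapter 8]{Wal}. The corresponding source
has $\Lambda\le\kappa$, so $h^2\le\kappa$ by Proposition 1.

\medskip
We close by comparing the three settings discussed at the start. The middle row is meant
in the sense of Corollary 3.

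\begin{center}
\begin{tabular}{l|l}
Setting & Peak sidelobe level \\ \hline
Independent fair signs \cite{Sch14} & $(1+o(1))\sqrt{2n\log n}$ \\
Best sources of entropy $\ge h$, $0<h<1$ &
$\Lambda\sqrt{2n\log\log n}$, \ $h^2\le\Lambda\le1$ \\
Best sequence of each length \cite{Kas} & $O(\sqrt n)$
\end{tabular}
\end{center}

\end{document}
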